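# Sharp Moment Thresholds for Newton and Gauss–Newton Training of Shallow Physics-Informed Neural Networks in the Overparameterized Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riedl, Sirignano and Spiliopoulos showed that the regularized Newton and Gauss–Newton methods share one infinite-width limit when they train a shallow physics-informed network on a linear second-order PDE. For the output scaling $N^{-\beta}$, $\beta\in(1/2,1)$, they require the initial inner weights to have a finite moment of order $q\ge8$ with $q>2/(1-\beta)$. We determine exactly which orders $q\ge4$ guarantee convergence to this limit over fixed numbers of steps. Below order four, the limit operator can be unbounded.

For Newton's method the condition is $q\ge2/(1-\beta)$. For the Gauss–Newton method with a closable PDE operator, it is $q\ge4$ if $\beta\le3/4$ and $q\ge3/(2-2\beta)$ if $\beta>3/4$, so the threshold jumps from four to six. Below the thresholds, the loss of a sine network for the Poisson equation diverges for Baire-generic sources and initializations, with probability above $1/6$ along a sequence of widths. The Gauss–Newton example needs sufficiently high dimension. For $\beta\ge3/4$ we also give an explicit one-dimensional example, with Student-$t$ weights and a singular source, in which the loss after one Newton step grows like a power of $N$ and has a $1/6$-stable limit law.

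## 1 Introduction

Physics-informed neural networks (PINNs) [4] and the deep Galerkin method [5] fit a neural network (NN) to a partial differential equation (PDE) by minimizing the residual. In a wide NN, the law of the initial inner weights determines which frequencies are learned quickly [12, 13], so it is tempting to give this law a heavy tail. The PDE operator, however, amplifies a neuron with inner weight $w$ by up to $|w|^2$. We ask how heavy the tail may be before second-order training ceases to follow its infinite-width limit.

We work in the setting of Riedl, Sirignano and Spiliopoulos [1]. The problem
$$\mathcal Lu=h\ \text{ in }U\subset\mathbb R^d,\qquad u=0\ \text{ on }\partial U \tag{1.1}$$
is linear and of second order. Its solution is approximated by
$$g^N_\theta=N^{-\beta}\sum_{i=1}^N\phi_{\theta^i},\qquad \phi_\vartheta(x)=c\,\chi(x)\,\sigma(w\cdot x+\eta),\quad\vartheta=(c,w,\eta), \tag{1.2}$$
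where $\beta\in(1/2,1)$ and $\chi$ vanishes on $\partial U$.

**Training with the Newton and Gauss–Newton methods.** Let $L^N(\theta)=\frac12\|\mathcal Lg^N_\theta-h\|^2_{L^2(U)}$ and fix $\alpha,\gamma>0$. Starting from i.i.d. neurons, the parameters follow
$$\theta_{k+1}=\theta_k+\alpha z_k,\qquad\big(\gamma N^{1-2\beta}+P^N_{\theta_k}\big)z_k=-\nabla L^N(\theta_k). \tag{1.3}$$
Newton's method uses $P^N_\theta=\nabla^2L^N(\theta)$. The Gauss–Newton method uses the Gram matrix of the components of $\nabla_\theta\mathcal Lg^N_\theta$. If the system is singular, then $z_k=0$.

By [1, Theorem 2.4], both methods converge as $N\to\infty$ to the same deterministic dynamics, provided that
$$\mathbb E|w_0|^q<\infty\quad\text{for some }q\ge8\text{ with }q>\frac2{1-\beta}. \tag{1.4}$$
The corresponding theorem for regression [2] assumes no moments of $w_0$, so (1.4) might look like an artifact of the proof. We show that for Newton's method its dependence on $\beta$ is exactly right, and that the Gauss–Newton method has a different threshold.

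### 1.1 Contributions

Define
$$q_{\rm N}(\beta)=\frac2{1-\beta},\qquad q_{\rm GN}(\beta)=\begin{cases}4,&\beta\le3/4,\\[1mm] \dfrac3{2(1-\beta)},&\beta>3/4.\end{cases}$$

- *Convergence at the thresholds.* The limit of [1] holds for Newton's method with $q_{\rm N}$ moments, and for the Gauss–Newton method with $q_{\rm GN}$ moments if $\mathcal L$ is closable (Theorem 2.4). The convergence is almost sure. We give no rate.
- *Sharpness for Newton's method.* For the Poisson equation on a ball with sine activation and sources in $H^s$, $0\le s\le2$, an order $q\ge4$ suffices if and only if $q\ge(2-s)/(1-\beta)$ (Theorem 2.5). The case $s=0$ shows that $q_{\rm N}$ is optimal.
- *Sharpness for the Gauss–Newton method.* For $\beta>3/4$, no order below $q_{\rm GN}$ suffices in all dimensions (Theorem 2.6).
- *An explicit example.* For $\beta\ge3/4$, the source $|x-\frac12|^{-a}$ and Student-$t$ weights, with parameters in an open range, make the loss diverge after one Newton step. This holds for every $\alpha$ and $\gamma$, along all widths, with probability tending to one (Theorem 2.8).

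At $\beta=3/4$, the scaling that optimizes the rate in [1], Newton's method therefore needs exactly eight moments, while four are enough for the Gauss–Newton method.

**Mathematical challenges.** The proof in [1] keeps every neuron within distance one of its initial value. With only $q_{\rm GN}$ moments this control is lost, and so is the operator-norm comparison of kernels. We replace it by a variational argument that compares the steps in mean square. For the counterexamples, we must follow a few exceptional neurons through a linear system that couples them to all the others. Newton's system is then nearly singular, so the coupling has to be controlled more precisely than the smallest eigenvalue.

### 1.2 Organization

Section 2 states the assumptions and results. Section 3 proves the convergence statements, Section 4 constructs the generic counterexamples, and Section 5 treats the explicit example.

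### 1.3 Related works

*Infinite-width limits*: Kernel limits and lazy training go back to [6, 7], and were studied for PINNs in [8, 3]. The gradient flow in [3] is clipped, which bounds the movement of every neuron. The closest works to ours are [1, 2]. We take from them the limit dynamics and the block-diagonal plus Gram structure of the step. We know of no earlier lower bound on the moments that these methods need.

*Failure of the kernel description*: For nonlinear PDEs the kernel need not stay constant [9], and its convergence depends on the normalization [10]. Stable initializations of infinite variance lead to random kernels in regression [11]. In our examples the PDE is linear, and the kernel at initialization does converge to its usual deterministic limit. The failure is caused by the training step.

*Techniques*: The variational argument follows the pattern of Mosco convergence [14]. The generic counterexamples use condensation of singularities [15]. Section 5 uses an eigenvalue bound of Wegner type [16] and Poisson convergence of heavy-tailed samples [17].

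### 1.4 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(U)$, and $|\cdot|$ for Euclidean and matrix operator norms. We set $H^2_{(0)}=H^2(U)\cap H^1_0(U)$ and
$$\varepsilon=N^{\beta-1},\qquad\ell(\vartheta)=1+|w|,\qquad\Phi_\vartheta=\nabla_\vartheta\phi_\vartheta,\qquad\Psi_\vartheta=\mathcal L\Phi_\vartheta,\qquad\nabla\Psi_\vartheta=\nabla^2_\vartheta\mathcal L\phi_\vartheta .$$
Here $\Phi_\vartheta$ and $\Psi_\vartheta$ are linear maps from $\mathbb R^{d+2}$ to $H^2_{(0)}$ and $L^2$, and $\langle f,\nabla\Psi_\vartheta\rangle$ is a symmetric matrix. The symbols $\ell_i,\phi_i,\Phi_i,\Psi_i$ refer to the initial parameter $\theta^i_0$. The residual is $r_k=h-\mathcal Lg^N_{\theta_k}$, and $\mathbf e$ is the first unit vector of $\mathbb R^d$. Constants $C$ never depend on $N$ or on the neuron index. The symbols $O_P$ and $o_P$ denote orders in probability as $N\to\infty$.

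## 2 Discussion of the Main Results

### 2.1 Assumptions

**Assumption 2.1 (PDE).**

- **A1.** $U$ is a bounded Lipschitz domain, $h\in L^2(U)$, and $\mathcal L$ has bounded measurable coefficients.
- **A2** (Gauss–Newton method only). The operator $\mathcal L$ with domain $H^2_{(0)}$ is closable in $L^2$. Equivalently, the following space is dense in $L^2$:
$$\mathcal V=\{v\in L^2:\ |\langle v,\mathcal Lf\rangle|\le C_v\|f\|\text{ for some }C_v\text{ and all }f\in H^2_{(0)}\}.$$

Condition A2 is not assumed in [1]. It holds if the coefficients are $C^2$, since then $C_c^\infty(U)\subset\mathcal V$. It also holds under the elliptic estimate $\|f\|_{H^2}\le C(\|\mathcal Lf\|+\|f\|)$, which makes $\mathcal L$ closed.

**Assumption 2.2 (Neural network).**

- **B1.** $\sigma\in C_b^4(\mathbb R)$, $\chi\in C^3_b(\mathbb R^d)$, and $\chi=0$ on $\partial U$.
- **B2.** The NN of width $N$ starts from the first $N$ terms of an i.i.d. sequence $(\theta_0^i)_{i\ge1}$. The weight $c_0$ is bounded, centered, and independent of $(w_0,\eta_0)$.

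All counterexamples concern the **model problem**
$$U=\{|x|<1\},\quad\mathcal L=-\Delta,\quad\chi=1-|x|^2\text{ on }\overline U,\quad\sigma=\sin,\quad\mathbb P(c_0=\pm1)=\tfrac12 .$$
If $(w_0,\eta_0)$ has an almost everywhere positive density, this problem satisfies every assumption of [1] on the PDE and the NN, except possibly (1.4).

### 2.2 The training step and its limit

Multiplying the system in (1.3) by $N^{2\beta-1}$ gives
$$D^i_kz^i_k=\varepsilon\Psi^*_{\theta^i_k}\zeta_k\quad(1\le i\le N),\qquad\zeta_k=r_k-N^{-\beta}\sum_j\Psi_{\theta^j_k}z^j_k. \tag{2.1}$$
Here $D^i_k=\gamma$ for the Gauss–Newton method, and $D^i_k=\gamma-\varepsilon\langle r_k,\nabla\Psi_{\theta^i_k}\rangle$ for Newton's method.

If $\mathbb E|w_0|^4<\infty$, then $T=\mathbb E[\Phi_1\Psi_1^*]:L^2\to H^2_{(0)}$ is bounded, and $A=\mathcal LT=\mathbb E[\Psi_1\Psi_1^*]$ is positive semi-definite. The limit dynamics of [1] are
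$$g_0^*=0,\qquad g^*_{k+1}=g^*_k+\alpha T\xi_k,\qquad\xi_k=(\gamma+A)^{-1}r_k^*,\qquad r^*_k=h-\mathcal Lg^*_k. \tag{2.2}$$

**Remark 2.3 (Four moments).** Let $q<q'<4$. In the model problem, a law with finite $q$-th moment can put mass of order $2^{-jq'}$ at $(w,\eta)=(2^j\mathbf e,0)$ for every $j$. Let $v_j$ be the normalized function $\mathcal L\phi_{(1,2^j\mathbf e,0)}$. By (3.3) below, $\mathbb E|\Psi_1^*v_j|^2\ge2^{(4-q')j}/C$ for large $j$, so $A$ is not a bounded operator. We therefore consider only $q\ge4$.

### 2.3 Convergence at the thresholds

**Theorem 2.4 (Convergence to the overparameterized limit).** *Let Assumptions 2.1 and 2.2 hold, and let $\mathbb E|w_0|^q<\infty$. Suppose that $q\ge q_{\rm N}(\beta)$ for Newton's method, or $q\ge q_{\rm GN}(\beta)$ for the Gauss–Newton method. Then, for all $\alpha,\gamma>0$,*
$$\|g^N_{\theta_k}-g_k^*\|_{H^2}\to0\quad\text{almost surely as }N\to\infty,\text{ for every fixed }k. \tag{2.3}$$

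### 2.4 Divergence below the thresholds

Let $\mathcal D_q$ be the set of probability densities $\rho$ of $(w,\eta)$ with $\int\ell^q\rho<\infty$, equipped with the complete metric $\int\ell^q|\rho-\rho'|$. A property of $(h,\rho)\in H^s(U)\times\mathcal D_q$ is *generic* if it holds on a dense $G_\delta$ set. Generically, $\rho>0$ almost everywhere (Lemma 4.1).

**Theorem 2.5 (Exact threshold for Newton's method).** *Consider Newton's method for the model problem, with $d\ge1$, $\alpha,\gamma>0$, $s\in[0,2]$ and $q\ge4$.*

*(a) If $q\ge(2-s)/(1-\beta)$, then (2.3) holds whenever $h\in H^s(U)$ and $\mathbb E|w_0|^q<\infty$.*

*(b) If $q<(2-s)/(1-\beta)$, then for generic $(h,\rho)\in H^s(U)\times\mathcal D_q$ there are infinitely many $N$ with*
$$\mathbb P\Big(\gamma N^{1-2\beta}+\nabla^2L^N(\theta_0)\succ0\ \text{ and }\ L^N(\theta_1)>N\Big)>\frac16 .$$

Since $L^N(\theta_0)\to\frac12\|h\|^2$, the large loss in (b) is produced by the step. Checking that the regularized Hessian is positive definite does not prevent it.

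**Theorem 2.6 (Sharpness for the Gauss–Newton method).** *Let $\beta>3/4$ and $4\le q<q_{\rm GN}(\beta)$. There are $K$ and $d_0$, depending only on $\beta$ and $q$, with the following property. Consider the Gauss–Newton method for the model problem with $d\ge d_0$ and $\alpha,\gamma>0$, and let $0<\kappa<4\beta-3$. Then for generic $(h,\rho)\in L^2(U)\times\mathcal D_q$ there are infinitely many $N$ with*
$$\mathbb P\big(L^N(\theta_K)>N^\kappa\big)>\frac16 .$$

In both cases (2.3) fails, even in probability.

The exponents have the following informal explanation. The largest initial frequency can be as large as about $W=N^{1/q}$. Its Newton block differs from $\gamma$ by up to $\varepsilon W^2$, and can become singular once $\varepsilon W^2\gg1$. This gives $q_{\rm N}$. A Gauss–Newton step can raise $c$ to $\varepsilon W^2$, and the next step can move $w$ by $\varepsilon^2W^4$. If this exceeds $W$, the process can repeat at a higher frequency, which gives $3/(2-2\beta)$. However, while the residual is bounded, no Gauss–Newton step is longer than $CN^{\beta-1/2}$. A neuron moved this far contributes about $N^{-\beta}N^{3(\beta-1/2)}$ to the residual, which is large only for $\beta>3/4$. This is the source of the jump.

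**Remark 2.7 (Scope).** The thresholds concern the iteration (1.3) with fixed $\alpha$ and $\gamma$, without line search or clipping. We do not determine the Gauss–Newton threshold for $\beta>3/4$ in a fixed dimension, nor the thresholds for other specific activations such as $\tanh$.

### 2.5 An explicit example

The preceding counterexamples are adapted to $\gamma$ and to a sequence of widths. The next one is not.

**Theorem 2.8 (A stable law for the loss after one Newton step).** *Let $\beta\in[3/4,1)$, $a\in(0,1/2)$, $q_a=(1+a)/(1-\beta)$, and*
$$\max\Big\{\frac1{1-\beta},\frac{q_a+7}3\Big\}<\nu<\Big(1-\frac\beta3\Big)q_a. \tag{2.4}$$
*Consider the model problem with $d=1$ and $h(x)=|x-\frac12|^{-a}$. Let $w_0$ have the Student-$t$ law with $\nu$ degrees of freedom, and let $\eta_0$ be independent of $w_0$ and uniform modulo $2\pi$. Then, for Newton's method with any $\alpha,\gamma>0$,*
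$$N^{-\kappa}L^N(\theta_1)\to Z\quad\text{in distribution},\qquad\kappa=6\Big(1-\frac\nu{q_a}\Big)-2\beta>0,$$
*where $\mathbb Ee^{-tZ}=\exp(-C_0t^{1/6})$ for $t\ge0$, with some $C_0\in(0,\infty)$. In particular, $Z>0$ almost surely and $L^N(\theta_1)\to\infty$ in probability.*

For each $\beta\in[3/4,1)$, the interval (2.4) is nonempty when $a$ is close to $1/2$. A bias with positive density is obtained by adding an independent Gaussian to a uniform phase. One admissible choice is $\beta=3/4$, $a=0.49$, $\nu=4.4$. Then $\mathbb E|w_0|^4<\infty$, so the Gauss–Newton method converges to (2.2), while Newton's method diverges from the same initialization.

## 3 Proof Details for Theorems 2.4 and 2.5(a)

### 3.1 Auxiliary estimates

**Lemma 3.1 (One neuron).** *Let $c$ range over a bounded set, let $\ell=\ell(\vartheta)$, and let $\delta=(\delta_c,\delta_w,\delta_\eta)$ be arbitrary. The $H^2$ norms of $\phi_\vartheta$, $\Phi_\vartheta$ and $\nabla^2_\vartheta\phi_\vartheta$ are at most $C\ell^2$, and*
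$$\|\Phi_{\vartheta+\delta}-\Phi_\vartheta\|\le C|\delta|, \tag{3.1}$$
$$\|\phi_{\vartheta+\delta}-\phi_\vartheta-\Phi_\vartheta\delta\|_{H^2}\le C\ell^2|\delta|\min\{1,|\delta|\}+C(1+|\delta_c|)|\delta|^2. \tag{3.2}$$

*Proof.* Write $p=(w,\eta)$ and $\phi_\vartheta=c\varphi(p)$. By B1, $\varphi$ and its first two derivatives in $p$ have $L^2$ norm at most $C$ and $H^2$ norm at most $C\ell^2$. This gives the first claim. It also gives (3.1), because
$$c'\nabla\varphi(p')-c\nabla\varphi(p)=(c'-c)\nabla\varphi(p')+c\big(\nabla\varphi(p')-\nabla\varphi(p)\big).$$
For $|\delta|\le1$, (3.2) is Taylor's theorem. For $|\delta|>1$, bound the three terms separately, using $\|\phi_{\vartheta+\delta}\|_{H^2}\le C(1+|\delta_c|)(\ell^2+|\delta|^2)$. ∎

In the model problem, a *wave* of frequency $w$ is a function $u=\mathcal L(\chi P\sin(w\cdot x+\eta))$, where $P$ is a monomial of degree at most two and $\eta$ is arbitrary. Every entry of $\mathcal L\phi_\vartheta$, $\Psi_\vartheta$ and $\nabla\Psi_\vartheta$ is a wave multiplied by $0$, $1$ or $c$. Differentiation gives $u=|w|^2\chi P\sin(w\cdot x+\eta)+O(\ell)$ uniformly on $U$. By the Riemann–Lebesgue lemma,
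$$\|\mathcal L\phi_\vartheta\|^2=\big(\tfrac12\|\chi\|^2+o(1)\big)c^2|w|^4\quad\text{as }|w|\to\infty. \tag{3.3}$$

**Lemma 3.2 (Waves).** *Let $u,\tilde u$ be waves of frequencies $w,\tilde w$, and let $\ell=1+|w|$, $\tilde\ell=1+|\tilde w|$.*

1. *For $s\in[0,2]$, $|\langle f,u\rangle|\le C\|f\|_{H^s}\ell^{2-s}$. Moreover, $\|u\|_{H^2}\le C\ell^4$ and $|\langle u,\tilde u\rangle|\le C\min\{\ell,\tilde\ell\}^4$.*
2. *There is $n=n(d)\ge2$ such that $|\langle f,u\rangle|\le C\|f\|_{H^n}\ell^{-(d-1)/2}$.*
3. *If $d=1$ and $\tilde\ell\le\ell$, then $|\langle u,\tilde u\rangle|\le C\tilde\ell^4/(1+\ell-\tilde\ell)+C\tilde\ell^2$.*

*Proof.* For $f\in H^2$, Green's formula gives
$$\langle f,u\rangle=-\int_U\Delta f\,\chi P\sin(w\cdot x+\eta)+2\int_{\partial U}fP\sin(w\cdot x+\eta). \tag{3.4}$$
With the trace theorem, this proves the first bound in (1) for $s=2$. The case $s=0$ is the Cauchy–Schwarz inequality, and interpolation gives the rest. The bound on $\|u\|_{H^2}$ follows by differentiation, and the last bound combines the previous two.

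For (2), stationary phase [18, Section 7.7] gives $|\int_{\partial U}fe^{iw\cdot x}|\le C\|f\|_{C^k}\ell^{-(d-1)/2}$ for some $k=k(d)$. Integrating by parts $d$ times in the direction of $w$ reduces the volume integral in (3.4) to such boundary integrals and a remainder of order $\ell^{-d}$. Sobolev embedding then gives (2).

For (3), take $f=\tilde u$ in (3.4). The boundary term is $O(\tilde\ell^2)$. The volume term is a sum of integrals of $e^{i(\pm w\pm\tilde w)x}$ against polynomials of bounded degree with coefficients $O(\tilde\ell^4)$. Integrate by parts once if $\ell-\tilde\ell\ge1$. ∎

Set $\Gamma_N(R)=\frac1N\sum_i\ell_i^4\mathbf 1_{\ell_i>R}$ and $T_R=\mathbb E[\Phi_1\Psi_1^*\mathbf 1_{\ell_1\le R}]$.

**Lemma 3.3 (Initialization).** *If $\mathbb E|w_0|^q<\infty$ with $q\ge4$, then almost surely:*

1. *$\max_{i\le N}\ell_i=o(N^{1/q})$, and $g^N_{\theta_0}\to0$ in $H^2$;*
2. *$\Gamma_N(0)$ is bounded, and $\lim_{R\to\infty}\limsup_N\Gamma_N(R)=0$;*
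3. *$\frac1N\sum_i\Phi_i\Psi_i^*\mathbf 1_{\ell_i\le R}\to T_R$ in operator norm, for every $R\in\mathbb N\cup\{\infty\}$;*
4. *in the model problem, $\frac1N\sum_i\mathcal L\phi_i\to0$ in $H^2$.*

*Proof.* The bound on the maximum follows from the Borel–Cantelli lemma. The terms of $\sum_ii^{-\beta}\phi_i$ are independent and centered, with summable second moments in $H^2$. The series therefore converges almost surely, and Kronecker's lemma gives $g^N_{\theta_0}\to0$. The other claims follow from the strong law of large numbers in $\mathbb R$, in the Hilbert–Schmidt operators from $L^2$ to $H^2$, and in $H^2$. In each case the summands have norm at most $C\ell_i^4$. ∎

For the rest of this section we fix an outcome with these properties.

### 3.2 From the steps to the NN function

Equip $\mathbb R^{N(d+2)}$ with the norm $|y|_N^2=\frac1N\sum_i|y^i|^2$. Define $\mathcal J_ky=\frac1N\sum_i\Psi_{\theta_k^i}y^i$, so that $\mathcal J_k^*v=(\Psi^*_{\theta^i_k}v)_i$ and $\mathcal J_0\mathcal J_0^*\to A$ in operator norm. With $z_k=\varepsilon y_k$ and $D_k=\operatorname{diag}(D_k^i)$, the system (2.1) reads
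$$(D_k+\mathcal J_k^*\mathcal J_k)y_k=\mathcal J_k^*r_k .$$
For both methods we will show that
$$|y_k-\mathcal J_0^*\xi_k|_N\to0. \tag{3.5}$$

**Lemma 3.4.** *Suppose that (3.5) holds at steps $0,\dots,k$. Then $\max_i|\theta^i_{k+1}-\theta_0^i|=o(\varepsilon N^{1/2})$. If also $\varepsilon\max_i|c^i_{k+1}|\to0$, then $g^N_{\theta_{k+1}}\to g^*_{k+1}$ in $H^2$.*

*Proof.* Let $Y=\alpha\sum_{j\le k}y_j$ and $\Xi=\alpha\sum_{j\le k}\xi_j$. Then $\theta_{k+1}-\theta_0=\varepsilon Y$, $g^*_{k+1}=T\Xi$, and $|Y-\mathcal J_0^*\Xi|_N\to0$. Hence $|Y|_N$ is bounded, and
$$|Y^i|\le C\ell_i^2+N^{1/2}|Y-\mathcal J_0^*\Xi|_N=o(N^{1/2})$$
uniformly in $i$.

Now expand $g^N_{\theta_{k+1}}$ around $\theta_0$. The linear term $\frac1N\sum_i\Phi_iY^i$ tends to $T\Xi$, by Lemma 3.3 and the Cauchy–Schwarz inequality. Applying (3.2) and splitting the sum at $\ell_i=R$ bounds the remainder by
$$CR^2\varepsilon|Y|_N^2+C\,\Gamma_N(R)^{1/2}|Y|_N+C\varepsilon\big(1+\max_i|c^i_{k+1}|\big)|Y|_N^2 .$$
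Let $N\to\infty$ and then $R\to\infty$. ∎

### 3.3 Newton's method

We prove Theorem 2.4 for Newton's method and Theorem 2.5(a) together. Assume inductively that (3.5) holds before step $k$, that $g^N_{\theta_k}\to g_k^*$, and that $\max_i|\theta^i_k-\theta^i_0|\to0$. This is true for $k=0$.

*Step 1: The diagonal blocks.* We claim that
$$\varepsilon\max_i\big(|\langle r_k,\nabla\Psi_{\theta^i_k}\rangle|+|\Psi^*_{\theta^i_k}r_k|\big)\to0. \tag{3.6}$$
If $q\ge q_{\rm N}$, the left side is at most $C\varepsilon\max_i\ell_i^2\to0$. In the setting of Theorem 2.5(a), Lemma 3.2(1) bounds it by
$$C\varepsilon\|h\|_{H^s}\max_i\ell_i^{2-s}+C\varepsilon\|\mathcal Lg^N_{\theta_k}\|_{H^2}.$$
The first term vanishes by Lemma 3.3(1). For the second,
$$\varepsilon\|\mathcal Lg^N_{\theta_k}\|_{H^2}\le\Big\|\frac1N\sum_i\mathcal L\phi_i\Big\|_{H^2}+C\,\Gamma_N(0)\max_i|\theta^i_k-\theta^i_0|\to0 .$$

*Step 2: The step in mean square.* By (3.6), $D_k=\gamma+o(1)$. By Lemma 3.1, $\mathcal J_k-\mathcal J_0\to0$ in operator norm. So the system is invertible for large $N$, and in the norm $|\cdot|_N$,
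$$y_k=(\gamma+\mathcal J_0^*\mathcal J_0)^{-1}\mathcal J_0^*r_k^*+o(1)=\mathcal J_0^*(\gamma+\mathcal J_0\mathcal J_0^*)^{-1}r_k^*+o(1).$$
This proves (3.5). It also shows that $\zeta_k=r_k-\mathcal J_ky_k$ is bounded, whence $|z^i_k|\le C\varepsilon\ell_i^2$.

*Step 3: The step in the maximum norm.* If $q\ge q_{\rm N}$, the last bound gives $\max_i|z_k^i|\to0$. In the setting of Theorem 2.5(a), use (2.1), (3.6) and Lemma 3.2(1) to obtain
$$\max_i|z^i_k|\le o(1)+\frac CN\sum_j\ell_j^4|z^j_k|\le o(1)+CR^6\varepsilon+C\,\Gamma_N(R)\max_j|z^j_k| .$$
For large fixed $R$ the last term can be absorbed, and again $\max_i|z^i_k|\to0$. Lemma 3.4 completes the induction. ∎

### 3.4 The Gauss–Newton method

Assume inductively that (3.5) holds before step $k$ and that $g^N_{\theta_j}\to g_j^*$ for $j\le k$. In particular, $|\theta_k-\theta_0|_N=O(\varepsilon)$.

*Step 1: A priori bounds.* Since $\zeta_j=\gamma(\gamma+\mathcal J_j\mathcal J_j^*)^{-1}r_j$, we have $\|\zeta_j\|\le\|r_j\|\le C$ for $j\le k$. With $p=(w,\eta)$, equation (2.1) gives
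$$|c^i_{j+1}-c^i_j|\le C\varepsilon\,\ell(\theta^i_j)^2,\qquad|p^i_{j+1}-p^i_j|\le C\varepsilon|c^i_j|\,\ell(\theta^i_j)^2. \tag{3.7}$$
For fixed $R$, the neurons with $\ell_i\le R$ therefore move by $O(\varepsilon)$.

*Step 2: Variational comparison.* We have $y_k=\mathcal J_k^*\xi^N$, where $\xi^N$ minimizes
$$Q_N(v)=\gamma\|v\|^2+|\mathcal J_k^*v|_N^2-2\langle r_k,v\rangle .$$
Likewise, $\xi_k$ minimizes $Q(v)=\gamma\|v\|^2+\langle v,Av\rangle-2\langle r_k^*,v\rangle$. Dropping the neurons with $\ell_i>R$ can only decrease $Q_N$. By Step 1 and Lemma 3.3(3),
$$\liminf_N\min Q_N\ge-\langle r_k^*,(\gamma+\mathcal LT_R)^{-1}r_k^*\rangle .$$
As $R\to\infty$, $T_R\to T$, so the right side tends to $Q(\xi_k)$.

Now fix $v\in\mathcal V$. By (3.1),
$$|\mathcal J_k^*v-\mathcal J_0^*v|_N\le CC_v|\theta_k-\theta_0|_N\to0,$$
and thus $Q_N(v)\to Q(v)$. Completing the square gives $|\mathcal J_k^*v-y_k|_N^2\le Q_N(v)-\min Q_N$. Therefore
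$$\limsup_N|y_k-\mathcal J_0^*\xi_k|_N\le\big(Q(v)-Q(\xi_k)\big)^{1/2}+C\|v-\xi_k\| .$$
By A2 we may let $v\to\xi_k$, which proves (3.5).

*Step 3: The outer weights.* By Lemma 3.4, it remains to show that $\varepsilon\max_i|c^i_{k+1}|\to0$. If $\beta\le3/4$, this follows from the first claim of that lemma, since $\varepsilon^2N^{1/2}\le1$.

If $\beta>3/4$, then $q\ge q_{\rm GN}$ gives $\varepsilon^2\max_i\ell_i^3\to0$. As long as $\ell(\theta_j^i)\le2\ell_i$, (3.7) yields $|c^i_{j+1}|\le C(1+\varepsilon\ell_i^2)$ and
$$|p^i_{j+1}-p^i_j|\le C(\varepsilon\ell_i+\varepsilon^2\ell_i^3)\,\ell_i=o(1)\,\ell_i$$
uniformly in $i$. For large $N$ these bounds persist through step $k$. Hence $\varepsilon|c^i_{k+1}|\le C(\varepsilon+\varepsilon^2\ell_i^2)\to0$ uniformly in $i$, which completes the proof of Theorem 2.4. ∎

## 4 Proof Details for Theorems 2.5(b) and 2.6

### 4.1 Reduction to one planted neuron

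A *background* is a pair $(\bar h,\bar\rho)$, where $\bar h\in C^\infty(\overline U)$ and $\bar\rho$ is a compactly supported density. In a *planted initialization*, $\theta_0^1=(1,w_N,0)$ is deterministic. The other neurons, called the *bulk*, are drawn independently from $\bar\rho$ with random signs $c$.

**Lemma 4.1.** *Let $O_N\subset L^2(U)\times\mathbb R^{N(d+2)}$ be open and invariant under permutations of the neurons. Suppose that for every background there are $h_N\to0$ in $H^s$ and $w_N$ with $|w_N|^q=o(N)$ such that the planted initialization satisfies*
$$\mathbb P\big((\bar h+h_N,\theta_0)\in O_N\big)\to1 .$$
*Then for generic $(h,\rho)\in H^s\times\mathcal D_q$, we have $\rho>0$ almost everywhere, and the i.i.d. initialization from $\rho$ satisfies $\pi_N(h,\rho):=\mathbb P((h,\theta_0)\in O_N)>1/6$ for infinitely many $N$.*

*Proof.* By Fatou's lemma, $\pi_N$ is lower semicontinuous in $h$. It is also $N$-Lipschitz in $\rho\in L^1$. Hence each set $\mathcal G_j=\bigcup_{N\ge j}\{\pi_N>1/6\}$ is open.

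Fix a background. Again by Fatou's lemma, the planted probability still tends to one if $(w_N,0)$ is replaced by a uniform point in a sufficiently small ball around it, of radius at most one. Let $\rho_N'$ be this uniform density and set $\rho_N=(1-\frac1N)\bar\rho+\frac1N\rho_N'$. Then $\rho_N\to\bar\rho$ in $\mathcal D_q$. Under $\rho_N$, the probability that exactly one neuron is drawn from $\rho_N'$, and that it has $c=1$, is
$$\tfrac12\big(1-\tfrac1N\big)^{N-1}\ge\tfrac1{2e}>\tfrac16 .$$
So $(\bar h+h_N,\rho_N)\in\mathcal G_j$ for large $N$. Backgrounds are dense, and therefore so is $\mathcal G_j$.

For a ball $\mathcal B$, the measure of $\mathcal B\cap\{\rho=0\}$ equals $\inf_{t>0}\int_{\mathcal B}e^{-t\rho}$. It is upper semicontinuous in $\rho$ and vanishes on a dense set, so its zero set is a dense $G_\delta$. Baire's theorem finishes the proof. ∎

Let $\bar g=N^{-\beta}\sum_{i\ge2}\phi_i$ be the initial bulk network. Its terms are independent, centered and bounded in every $H^n$, so
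$$\|\mathcal L\bar g\|_{H^n}=O_P(N^{1/2-\beta}). \tag{4.1}$$

### 4.2 Proof of Theorem 2.5(b)

The two conditions in the theorem define an open set $O_N$. We verify the hypothesis of Lemma 4.1, omitting the step index $0$.

*Step 1: A resonant source.* Choose $\mu$ with $(1-\beta)/(2-s)<\mu<1/q$, and let $W=N^\mu$. Then $W^q=o(N)$, and in particular $W^4=o(N)$. Plant $\theta^1=(1,W\mathbf e,0)$. Choose polynomials $P_1,P_2$ such that, for all polynomials $P$ of degree at most two,
$$\tfrac12\int_U\chi P_1P=P(0),\qquad\tfrac12\int_U\chi P_2P=\partial_1P(0).$$
Define
$$f_N=\frac{P_1\sin(Wx_1)+P_2\cos(Wx_1)}{\varepsilon W^2}.$$
Then $\|f_N\|_{H^s}\le CW^{s-2}/\varepsilon\to0$. The leading-order form of a wave and the Riemann–Lebesgue lemma give
$$\varepsilon\Psi_1^*f_N\to\mathbf v:=(1,\mathbf e,0),\qquad\varepsilon\langle f_N,\nabla\Psi_1\rangle\to\Sigma,\qquad\Sigma(c,w,\eta):=(w_1,c\,\mathbf e,-\eta).$$
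The largest eigenvalue of $\Sigma$ is $1$. It is simple, with eigenvector $\mathbf v$.

*Step 2: Choice of the amplitude.* Consider the deterministic matrix
$$M_N(t)=\gamma-\varepsilon\big\langle\bar h+tf_N-N^{-\beta}\mathcal L\phi_1,\nabla\Psi_1\big\rangle+\frac1N\Psi_1^*\Psi_1 .$$
The term with $\bar h$ is $O(\varepsilon)$ by Lemma 3.2(1). The two terms that are quadratic in the planted neuron are $O(W^4/N)$. Thus $M_N(t)\to\gamma-t\Sigma$ uniformly on $[0,2\gamma]$.

Fix $b$ with $(1+2\beta)/6<b<1/2$. By the intermediate value theorem, for large $N$ there is $t_N\in[0,2\gamma]$ with $\lambda_{\min}(M_N(t_N))=N^{-b}$. Necessarily $t_N\to\gamma$. Set $h_N=t_Nf_N$.

*Step 3: Elimination of the bulk.* The residual $r=\bar h+h_N-N^{-\beta}\mathcal L\phi_1-\mathcal L\bar g$ has norm $O_P(1)$. So $D^i=\gamma+O_P(\varepsilon)$ uniformly in $i\ge2$. With probability tending to one these blocks are positive definite, and
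$$B=\frac1N\sum_{i\ge2}\Psi_i(D^i)^{-1}\Psi_i^*\succeq0,\qquad\|B\|_{L^2\to H^2}\le C .$$
Let $G=(1+B)^{-1}=1-BG$. Then $\|G\|_{L^2\to L^2}\le1$, and Lemma 3.2(1) gives
$$|\Psi_1^*(G-1)f|\le C\|f\|\quad\text{for all }f\in L^2. \tag{4.2}$$
Eliminating the bulk from (2.1) leaves
$$\zeta=G\big(r-N^{-\beta}\Psi_1z^1\big),\qquad\Big(D^1+\frac1N\Psi_1^*G\Psi_1\Big)z^1=\varepsilon\Psi_1^*Gr. \tag{4.3}$$
The matrix in (4.3) is the Schur complement of the positive definite bulk block. By (4.1), (4.2) and Lemma 3.2(1), it differs from $M_N(t_N)$ by
$$O_P\big(\varepsilon N^{1/2-\beta}+W^2/N\big)=O_P(N^{-1/2}).$$
Its smallest eigenvalue is therefore $N^{-b}(1+o_P(1))$, and the full regularized Hessian is positive definite with probability tending to one. The corresponding eigenline tends to $\mathbb R\mathbf v$, and the other eigenvalues are at least $\gamma-o_P(1)$. The same estimates give $\varepsilon\Psi_1^*Gr=\gamma\mathbf v+o_P(1)$. Hence
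$$z^1=N^b\big(\gamma\mathbf v+o_P(1)\big).$$

*Step 4: The new loss.* For $i\ge2$, (4.2) and Lemma 3.2(1) give $|\Psi_1^*G\Psi_i|\le C$. Since $b<\beta$, (4.3) yields $\Psi_i^*\zeta=O_P(1)$, so $z^i=O_P(\varepsilon)$ uniformly. The bulk thus contributes $O_P(1)$ to the new residual.

Since $b>1/3>\mu$, both $c$ and $|w|$ of the planted neuron become $\alpha\gamma N^b(1+o_P(1))$. By (3.3), $L^N(\theta_1)$ has exact order $N^{6b-2\beta}$, and $6b-2\beta>1$. ∎

### 4.3 Proof of Theorem 2.6

The Gauss–Newton iterates depend continuously on $(h,\theta_0)$, so $O_N=\{L^N(\theta_K)>N^\kappa\}$ is open. We again verify the hypothesis of Lemma 4.1.

*Step 1: A path to high frequency.* Choose $\mu_0$ with $\frac23(1-\beta)<\mu_0<1/q$. Since $3\mu_0-2(1-\beta)>0$, there is a finite sequence $\mu_0<\dots<\mu_J=1/4$ with $\mu_{j+1}<4\mu_j-2(1-\beta)$. For $j<J$ choose $b_j$ with
$$\max\{0,\ \mu_{j+1}-2\mu_j+1-\beta\}<b_j<\min\{2\mu_j-1+\beta,\ \beta-2\mu_j-\mu_{j+1}\}. \tag{4.4}$$
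The interval is nonempty by the choice of the sequence and the three inequalities $2\mu_j>1-\beta$, $2\mu_j+\mu_{j+1}\le3/4<\beta$ and $2\mu_{j+1}\le1/2<2\beta-1$. Choose also $b$ with $(\kappa+2\beta)/6<b<\beta-1/2$.

Let $K=2J+1$, and define $\vartheta_k=(c_k,W_k\mathbf e,0)$ by
$$(c_k,W_k)=\begin{cases}(1,\ N^{\mu_j}),&k=2j,\ j\le J,\\(N^{b_j},\ N^{\mu_j}+\log N),&k=2j+1,\ j<J,\\(N^b,\ N^b),&k=K.\end{cases}$$
Put $\delta_k=(\vartheta_{k+1}-\vartheta_k)/\alpha$ and $E_k=W_k^2\operatorname{diag}(1,c_k,\dots,c_k)$. For every $k<K$,
$$\varepsilon^{-1}|E_k^{-1}\delta_k|\to0,\qquad N^{-\beta}\big(|E_k\delta_k|+c_kW_k^2\big)\to0. \tag{4.5}$$
Indeed, for $k\in\{2j,2j+1\}$ with $j<J$, these quantities are of order at most $N^{1-\beta-2\mu_j+\max\{b_j,\,\mu_{j+1}-b_j\}}$ and $N^{2\mu_j+b_j+\mu_{j+1}-\beta}$. Both vanish by (4.4). For $k=2J$, both are $O(N^{b+1/2-\beta})$.

*Step 2: A source that steers one neuron along the path.* Without the background, the Gauss–Newton step of a neuron $\vartheta$ for the source $h_N$ would be
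$$\mathcal Z(\vartheta)=\Big(\gamma+\frac1N\Psi_\vartheta^*\Psi_\vartheta\Big)^{-1}\varepsilon\Psi_\vartheta^*\big(h_N-N^{-\beta}\mathcal L\phi_\vartheta\big).$$
Write $\Psi_{\vartheta_k}=\widehat\Psi_kE_k$. The conditions $\mathcal Z(\vartheta_k)=\delta_k$ are equivalent to
$$\widehat\Psi_k^*h_N=\gamma\varepsilon^{-1}E_k^{-1}\delta_k+N^{-\beta}\widehat\Psi_k^*\big(\widehat\Psi_kE_k\delta_k+\mathcal L\phi_{\vartheta_k}\big),\qquad k<K. \tag{4.6}$$
Up to $O(1/W_k)$, the columns of $\widehat\Psi_k$ are $\chi\sin(W_kx_1)$, the $d$ functions $\chi x_l\cos(W_kx_1)$, and $\chi\cos(W_kx_1)$. The $W_k$ and their mutual distances tend to infinity. Hence the Gram matrix of all $K(d+2)$ columns tends to a positive diagonal matrix. The right sides of (4.6) vanish by (4.5). So (4.6) has a solution $h_N$ in the span of these columns with $\|h_N\|\to0$.

*Step 3: The bulk does not disturb the path.* Choose $d_0$ with $\mu_0(d_0-1)/2\ge11K+1$, and let $d\ge d_0$. Plant $\theta_0^1=\vartheta_0$, and work on the event $\|\mathcal L\bar g\|_{H^n}\le1$, with $n$ from Lemma 3.2(2). By (4.1), its probability tends to one. We show by induction that, for large $N$ and $k\le K$,
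$$\max_{i\ge2}|\theta^i_k-\theta^i_0|\le C\varepsilon,\qquad|\theta_k^1-\vartheta_k|\le N^{11(k-K)}. \tag{4.7}$$

Suppose that (4.7) holds at some $k<K$. By (4.5), $\|\zeta_k\|\le\|r_k\|\le C$, so $|z^i_k|\le C\varepsilon$ for $i\ge2$. Collecting $\bar h$ and the bulk terms in a function $f_k$, we get
$$\zeta_k=h_N-N^{-\beta}\big(\mathcal L\phi_{\theta^1_k}+\Psi_{\theta^1_k}z^1_k\big)+f_k,\qquad\|f_k\|_{H^n}\le C .$$
We have $|\theta^1_k|\le N$ and $\ell(\theta^1_k)\ge N^{\mu_0}$. By (2.1) and Lemma 3.2(2),
$$|z_k^1-\mathcal Z(\theta^1_k)|\le C|\Psi_{\theta_k^1}^*f_k|\le CN^{1-\mu_0(d-1)/2}\le CN^{-11K}.$$
On $\{|\vartheta|\le N\}$, the norms of $\mathcal L\phi_\vartheta$, $\Psi_\vartheta$ and $\nabla\Psi_\vartheta$ are $O(N^3)$. So $\mathcal Z$ is $CN^{10}$-Lipschitz there, and
$$|\theta^1_{k+1}-\vartheta_{k+1}|\le CN^{10}N^{11(k-K)}+CN^{-11K}\le N^{11(k+1-K)} .$$
This proves (4.7).

At step $K$ the bulk contributes $O(1)$ to the residual, and $|\theta^1_K-\vartheta_K|\le1$. By (3.3), $L^N(\theta_K)$ has exact order $N^{6b-2\beta}$, and $6b-2\beta>\kappa$. ∎

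## 5 Proof Details for Theorem 2.8

We compare the Newton step with a family of independent one-neuron steps, and then find the law of the largest of these. The step index $0$ is omitted. Set
$$W=N^{1/q_a},\qquad m=NW^{-\nu},$$
so that $\varepsilon W^{1+a}=1$. Blocks can become singular at frequencies of order $W$, and about $m$ neurons have such frequencies. Condition (2.4) implies $\nu>4$ and $\nu>q_a/2$. It also implies that each of
$$\frac{N^\beta}{m^3},\qquad\frac{mW^4}N,\qquad\frac{m^2(1+W^{7-\nu})}N \tag{5.1}$$
tends to zero at a polynomial rate.

Fix $\overline W=N^\mu$ with $1/\nu<\mu<1-\beta$. Then $\varepsilon\overline W\to0$ and $W\ll\overline W\ll m$, with polynomial gaps. Since $\mathbb P(\max_i\ell_i>\overline W)\to0$, we may condition on $\max_i\ell_i\le\overline W$. The neurons remain i.i.d., and their density on this range changes by a factor $1+o(1)$.

*Step 1: One-neuron asymptotics.* Let $x_0=1/2$. For $P\in\{1,x,x^2\}$ put $I(w)=\int_Uh\,\mathcal L(\chi Pe^{iw(x-x_0)})\,dx$. There is $C_a>0$ such that, for $|w|\ge1$,
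$$I(w)=C_aP(x_0)|w|^{1+a}+O(|w|),\qquad wI'(w)=(1+a)I(w)+O(|w|). \tag{5.2}$$
To see this, split $h$ with a smooth cutoff around $x_0$. By Green's formula, the smooth part contributes $O(1)$ to $I$ and to $I'$. The singular part contributes $w^2I_2+wI_1+I_0$, where
$$I_j(w)=\int|y|^{-a}f_j(y)e^{iwy}\,dy,\qquad f_j\in C_c^\infty,\quad f_2(0)=\chi(x_0)P(x_0).$$
The Fourier transform of $|y|^{-a}$ is $C_a'|w|^{a-1}$ with $C_a'>0$, and $I_j$ is its convolution with a Schwartz function of integral $f_j(0)$. So $I_j-C_a'f_j(0)|w|^{a-1}$ is $O(|w|^{a-2})$, with derivative $O(|w|^{a-3})$. This proves (5.2).

The phase $\psi=wx_0+\eta\bmod2\pi$ is uniform and independent of $(c,w)$. Let $\mathbf x=(x_0,1)^\top$ and $\Lambda=C_a(|w|/W)^{1+a}$, and regard
$$F=\varepsilon\Psi_\vartheta^*h,\qquad H=\varepsilon\langle h,\nabla\Psi_\vartheta\rangle$$
as functions of $(c,w,\psi)$. By (5.2) and $\varepsilon\overline W\to0$, uniformly for $\ell\le\overline W$,
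$$F=\Lambda\mathbf f+o(1),\qquad H=\Lambda\Sigma+o(1),\qquad w\,\partial_wH=(1+a)H+o(1), \tag{5.3}$$
where
$$\mathbf f=\begin{pmatrix}\sin\psi\\c\cos\psi\,\mathbf x\end{pmatrix},\qquad\Sigma=\begin{pmatrix}0&\cos\psi\,\mathbf x^\top\\\cos\psi\,\mathbf x&-c\sin\psi\,\mathbf x\mathbf x^\top\end{pmatrix}.$$

*Step 2: Nearly singular blocks.* Define
$$t=\operatorname{dist}(\gamma,\operatorname{spec}H),\qquad\omega=(1+\ell/W)^4,\qquad X=\omega/t .$$
Apply Weyl's inequality to $|w|^{-1-a}H$ and use (5.3). Each ordered eigenvalue $\lambda$ of $H$ is then locally Lipschitz in $w$ and satisfies, almost everywhere,
$$w\,\partial_w\lambda=(1+a)\lambda+o(1). \tag{5.4}$$
On each half-line, once $\lambda$ reaches $\gamma/2$ it keeps increasing in $\log|w|$ at rate at least $\gamma/2$. For $\tau\le\gamma/2$, the set $\{w:t\le\tau\}$ therefore has measure at most $C\tau$ with respect to $dw/|w|$. By (5.3) it lies in $\{|w|\ge W/C\}$.

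The density of $w$ is at most $C|w|^{-1-\nu}$. Conditionally on $(c,\psi)$, we obtain
$$\mathbb P(t\le\tau)\le C\tau W^{-\nu}\quad(\tau\le\gamma/2),\qquad\mathbb P(t\le\tau,\ \ell\ge R)\le C\tau R^{-\nu}\quad(\tau>0,\ R\ge W).$$
Summing over dyadic ranges of $\ell$ and using $\nu>4$ gives
$$N\,\mathbb P(X>y\mid c,\psi)\le\frac{Cm}y\qquad\text{for }y\ge y_0:=32/\gamma. \tag{5.5}$$
Let $\mathcal I=\{i:X_i>y_0\}$. A union bound, followed by truncation at a large multiple of $m$, yields
$$\max_iX_i=O_P(m),\qquad\sum_{i\in\mathcal I}X_i=O_P(m\log N),\qquad\sum_{i\in\mathcal I}X_i^2=O_P(m^2). \tag{5.6}$$

*Step 3: The true blocks.* We have $D^i=\gamma-H_i+E_i$, where $E_i=\frac1N\sum_j\langle\mathcal L\phi_j,\nabla\Psi_i\rangle$. We claim that
$$\max_i|E_i|/t_i=o_P(1). \tag{5.7}$$
Lemmas 3.2(1) and 3.3(4) give $\max_i|E_i|=o_P(1)$. This settles the indices $i\notin\mathcal I$, for which $t_i\ge1/y_0$.

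Given $\theta^i$, the terms with $j\ne i$ are independent and centered. Their second moments are at most $C(1+\ell_i^{7-\nu})$. To check this, square the bound of Lemma 3.2(3) and integrate over $w^j$. The range $\ell_j\le\ell_i/2$ contributes at most $C\ell_i^{-2}\int_1^{\ell_i}y^{7-\nu}dy$. The range $\ell_j>\ell_i/2$ contributes at most $C\ell_i^8\ell_i^{-1-\nu}$. The boundary term contributes at most $C\,\mathbb E\ell_j^4$.

Adding the term $j=i$ and using (5.1), we find $\delta_N\to0$ with
$$\mathbb E\big[|E_i|^2\mid\theta^i\big]\le C\frac{\ell_i^8}{N^2}+C\frac{1+\ell_i^{7-\nu}}N\le\Big(\frac{\delta_N\omega_i}m\Big)^2 .$$
For fixed $\delta>0$, Chebyshev's inequality and (5.5) now give
$$\mathbb P\big(\exists i\in\mathcal I:|E_i|>\delta t_i\big)\le N\,\mathbb E\Big[\min\Big\{1,\Big(\frac{\delta_NX}{\delta m}\Big)^2\Big\}\mathbf 1_{X>y_0}\Big]\le\frac{C\delta_N}\delta .$$
This proves (5.7). Consequently, $(D^i)^{-1}=(\gamma-H_i)^{-1}+o_P(1)/t_i$ uniformly in $i$.

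*Step 4: Decoupling the Newton system.* Define the i.i.d. vectors $\hat z_i=(\gamma-H_i)^{-1}F_i$. Since $|F_i|\le C\omega_i$, we have $|\hat z_i|\le CX_i$. We show that
$$\max_i|z^i-\hat z_i|/X_i=o_P(1). \tag{5.8}$$
By (5.1) and (5.6),
$$\widetilde\Gamma_N(R):=\frac1N\sum_{\ell_j>R}\frac{\ell_j^4}{t_j}\le y_0\Gamma_N(R)+\frac{W^4}N\sum_{j\in\mathcal I}X_j=y_0\Gamma_N(R)+o_P(1).$$
The blocks with $\ell_j\le R$ equal $\gamma+o_P(1)$. For large fixed $R$, with probability tending to one,
$$B:=\frac1N\sum_j\Psi_j(D^j)^{-1}\Psi_j^*\succeq-C\,\widetilde\Gamma_N(R)\succeq-\tfrac12 .$$
The system (2.1) reduces to $(1+B)\zeta=r$. It is therefore uniquely solvable, with $\|\zeta\|\le2\|r\|=O_P(1)$.

Let $V=\max_i|D^iz^i-F_i|/\omega_i$. By (2.1),
$$D^iz^i-F_i=-\Psi_i^*\Big(\frac1N\sum_j\mathcal L\phi_j\Big)-\frac1N\sum_j\Psi_i^*\Psi_jz^j .$$
The first term is $o_P(1)$ uniformly in $i$. So is the part of the second term with $\ell_j\le R$, where $z^j=O_P(\varepsilon)$. For the remaining $j$ use $|z^j|\le C(1+V)\omega_j/t_j$. Since $\omega$ increases with $\ell$ and $\omega/\ell^4$ decreases, Lemma 3.2(1) gives
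$$|\Psi_i^*\Psi_j|\,\omega_j\le C\min\{\ell_i,\ell_j\}^4\omega_j\le C\ell_j^4\,\omega_i .$$
Thus $V\le o_P(1)+C(1+V)\widetilde\Gamma_N(R)$. As $R$ is arbitrary, $V=o_P(1)$. Together with Step 3, this proves (5.8).

*Step 5: The Poisson limit.* Fix $(c,\psi)$ with $\cos\psi\neq0$. The nonzero eigenvalues of $\Sigma$ solve
$$\lambda^2+|\mathbf x|^2\big(c\lambda\sin\psi-\cos^2\psi\big)=0 .$$
Exactly one of them, $\lambda_+$, is positive. Its eigenvector $(1,\lambda_+\mathbf x/(|\mathbf x|^2\cos\psi))$ has inner product $\sin\psi+c\lambda_+$ with $\mathbf f$. This is nonzero, since $\lambda_+=-c\sin\psi$ would force $\sin^2\psi=|\mathbf x|^2=5/4$. Let $\mathbf v$ be the projection of $\gamma\mathbf f/\lambda_+$ onto this eigenline. Its components $\mathbf v_c$ and $\mathbf v_w$ are both nonzero.

Let $\lambda$ now be the largest eigenvalue of $H$. By (5.3), the others are at most $o(1)$. Since $|F|\le C\varepsilon\overline W^2=o(m)$, the inequality $|\hat z|\ge\delta m$ forces $\lambda=\gamma+o(1)$. In that range, $\Lambda=\gamma/\lambda_++o(1)$ and
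$$\hat z=\frac{\mathbf v+o(1)}{\gamma-\lambda}.$$
The Student density is asymptotic to a positive multiple of $|w|^{-1-\nu}$. By (5.4), the conditional density of $\lambda$ in this range is therefore $(\varkappa+o(1))W^{-\nu}$, with $\varkappa=\varkappa(c,\psi)\in(0,\infty)$.

Let $f$ be bounded and continuous, and zero near the origin. Substitute $\tau=m(\gamma-\lambda)$ and average over $(c,\psi)$, using (5.5) for domination. This gives
$$N\,\mathbb Ef(\hat z/m)\to\int f\,d\Pi:=\mathbb E\Big[\varkappa\int_{\mathbb R}f(\mathbf v/\tau)\,d\tau\Big],$$
and also $\mathbb E[\varkappa|\mathbf v|]<\infty$. For i.i.d. arrays, convergence of these mean measures implies Poisson convergence [17, Proposition 3.21]. Thus, for each $\delta>0$, the points $\hat z_i/m$ of norm above $\delta$ converge in distribution to the finitely many points of norm above $\delta$ of a Poisson process $\mathcal P$ with intensity $\Pi$. Almost surely, the numbers $|u_w|$, $u\in\mathcal P$, are nonzero and distinct.

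*Step 6: The loss.* By Lemma 3.1,
$$\|\mathcal L\phi_{\theta^i_1}-\mathcal L\phi_i\|\le C\big(\ell_i^2|z^i|+|z^i|^3\big).$$
We sum these differences over three groups of neurons.

For $i\notin\mathcal I$, we have $|z^i|=O_P(1)\min\{1,\varepsilon\ell_i^2\}$ uniformly. These neurons contribute $O_P(\varepsilon N)=O_P(N^\beta)=o_P(m^3)$.

By (5.6) and (5.8), the neurons in $\mathcal I$ with $|\hat z_i|\le\delta m$ contribute at most
$$C\overline W^2\sum_{i\in\mathcal I}X_i+C(\delta+o_P(1))\,m\sum_{i\in\mathcal I}X_i^2=o_P(m^3)+\delta\,O_P(m^3),$$
where the last $O_P$ term does not depend on $\delta$.

For each of the remaining $O_P(1)$ neurons, put $u=\hat z_i/m$. Then $z^i/m=u+o_P(1)$, and since $\overline W\ll m$,
$$m^{-3}\big(\mathcal L\phi_{\theta^i_1}-\mathcal L\phi_i\big)=\alpha^3u_cu_w^2\,\chi\sin(w^i_1x+\eta^i_1)+o_P(1)\quad\text{in }L^2 .$$
By Step 5, the frequencies $|w_1^i|$ and their mutual distances tend to infinity in probability. These functions are therefore asymptotically orthogonal.

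Finally, $N^\beta m^{-3}\|r_0\|=o_P(1)$. Letting $N\to\infty$ and then $\delta\to0$, we obtain
$$N^{2\beta}m^{-6}L^N(\theta_1)\to Z:=\frac{\alpha^6\|\chi\|^2}4\sum_{u\in\mathcal P}u_c^2u_w^4\quad\text{in distribution.}$$
Here $m^6N^{-2\beta}=N^\kappa$. Moreover,
$$\Pi(u_c^2u_w^4>y)=2\,\mathbb E\big[\varkappa|\mathbf v_c\mathbf v_w^2|^{1/3}\big]\,y^{-1/6},$$
and the expectation is finite and positive. The series defining $Z$ therefore converges almost surely, and the Laplace functional of $\mathcal P$ gives $\mathbb Ee^{-tZ}=\exp(-C_0t^{1/6})$. ∎
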